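# Orderings with Few Stored Zeros: A Polylogarithmic Approximation for Interval Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope Cholesky factorization stores each row of a sparse symmetric matrix from its first nonzero to the diagonal. Choosing the ordering that stores the fewest zeros is the NP-hard Interval Completion problem. Existing approximation algorithms bound the total size of the envelope, nonzeros included, and so give no useful guarantee when the zeros are a small part of it.

We approximate the number of zeros itself. For every $p\times p$ symmetric pattern whose best ordering stores $k\ge1$ zeros, we find in polynomial time an ordering that stores $O(k\log^3(2k))$ zeros deterministically, or $O(k\sqrt{\log p}\,\log(2k))$ zeros with randomization. The main step shows that a relaxation with only pairwise constraints is tight up to a logarithmic factor. The same ratios follow for Minimum Fill-In on graphs without asteroidal triples, and a polylogarithmic ratio follows for Consecutive Ones Augmentation. We do not settle Minimum Fill-In on general graphs.

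## 1 Introduction

Let $X$ be a sparse symmetric $p\times p$ matrix. Algorithms for sparse inverse covariance estimation repeatedly test such matrices for positive definiteness and evaluate $\log\det X$. A Cholesky factorization does both, but its size depends on the order of the variables. Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [15] observed rapid growth of the factor on random matrices, pointed to the lack of guarantees for the ordering, and based their BIGQUIC solver on Schur complements instead.

Some matrices have no good ordering. When a good ordering exists, however, one would like to find it. Since the nonzeros of $X$ must be stored in any case, the quantity to approximate is the *additional* storage.

We solve this problem, up to a polylogarithmic factor, for envelope (profile, or skyline) storage, one of the classical formats for sparse Cholesky factorization [12]. In graph terms, the task is to add as few edges as possible to obtain an interval graph. Our algorithm applies to every graph. Its ratio is $O(\log^{3/2}p)$ with randomization, and it has a deterministic version whose ratio is polylogarithmic in the optimum alone.

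**Related work.** When *all* edges of the interval supergraph are counted, Ravi, Agrawal and Klein [19] obtained the ratio $O(\log^2p)$. Charikar, Hajiaghayi, Karloff and Rao [9] obtained $O(\sqrt{\log p}\log\log p)$, which is the ratio reported in Bonnet's recent study of hardness [6]. For the number $k$ of *added* edges, exact fixed-parameter algorithms are known [5, 20]. We know of no earlier polynomial-time algorithm whose ratio for this objective is polylogarithmic in $p$, or even polynomial in $k$. A ratio for added edges is also a ratio for total edges, so a constant ratio is ruled out under the Small Set Expansion Conjecture [21].

Minimum Fill-In asks for a chordal supergraph instead. Agrawal, Klein and Ravi [2] approximate its total size. Natanzon, Shamir and Sharan [18] approximate the added edges within a factor of eight times the optimum. Cao and Sandeep [8] compare these two objectives and discuss the interval version.

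Our method draws on several earlier ideas:

- The conflict relation of Section 3.1 comes from the theory of Ferrers dimension [10].
- The error-free case of Theorem 1 amounts to the characterizations of Ghouila-Houri [13] and Gilmore and Hoffman [14].
- Pivoting on inconsistent comparisons is due to Ailon, Charikar and Newman [3], and choosing the pivot by averaging is due to van Zuylen and Williamson [23].
- We solve the relaxation with known tools [1, 11, 16].

Our contribution is the rounding theorem that connects this relaxation to Interval Completion.

## 2 Difficulties in Counting Only the Zeros

Let $G=(V,E)$ be the graph of the off-diagonal nonzeros of $X$. We write $u\sim v$ when $u$ and $v$ are **equal or adjacent**. A *nonedge* is an unordered pair with $u\not\sim v$.

The *envelope* of an ordering $\pi$ consists of the pairs $\{u,v\}$ with $\pi(u)<\pi(v)$ for which some $w\sim v$ satisfies $\pi(w)\le\pi(u)$. It contains all off-diagonal nonzeros of the Cholesky factor [12]. Let $z(\pi)$ be the number of nonedges in the envelope. Our goal is to approximate

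$$k=k(G)=\min_\pi z(\pi). \tag{1}$$

A *model* of $G$ assigns a closed interval to each vertex so that adjacent vertices receive intersecting intervals. Its *excess* is the number of nonedges whose intervals intersect. The minimum excess equals $k$ (Lemma 1).

Two difficulties arise. First, separators cannot be charged by their size. A band matrix with one entry removed has $k\le1$ however wide the band is, so a separator can be large and still cost almost nothing.

Second, a split restricts the subproblems. The separator must lie at the right end of one part and at the left end of the other, and every remaining vertex must be assigned a side. These decisions can increase the optimum. A constant-factor increase at each level of the recursion would produce a polynomial loss overall.

We avoid both difficulties by making tentative left-right decisions once, before any splitting. These decisions need not be transitive, and the final ordering may reverse many of them. They only have to satisfy a pairwise condition that every split preserves exactly.

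## 3 The Proposed Algorithm

### 3.1 A pairwise relaxation

**Definition 1.** *An* arrow *is an ordered pair $(u,v)$ with $u\not\sim v$. Its tail is $u$ and its head is $v$. Two arrows $(u,v)$ and $(u',v')$* conflict *if*

$$u\sim v'\quad\text{and}\quad u'\sim v. \tag{2}$$

*A set $P$ of arrows is* conflict-free *if no two of its members conflict. We write $u\prec v$ for $(u,v)\in P$. A nonedge is* oriented *if one of its two arrows is in $P$, and* unoriented *otherwise.*

Because $\sim$ is reflexive, $(u,v)$ conflicts with $(v,u)$. More generally, a conflict-free set satisfies

$$u\prec v\prec w\quad\Longrightarrow\quad u\not\sim w. \tag{3}$$

The relaxation asks for a conflict-free set with as few unoriented nonedges as possible. Each of its constraints involves two Boolean variables.

### 3.2 Splitting at a pivot

**Definition 2.** *A* subproblem *$I=(H,P,V_L,V_R)$ consists of a graph $H$, a conflict-free set $P$ of arrows of $H$, and two vertex sets $V_L,V_R$, such that no arrow of $P$ has its head in $V_L$ or its tail in $V_R$.*

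*A* solution *is a model of $H$ inside $[0,1]$ in which the intervals of $V_L$ contain $0$ and those of $V_R$ contain $1$. Its* loss *is the number of oriented nonedges whose intervals intersect.*

Within a subproblem, $\sim$ refers to $H$. Let $v$ be the head of at least one arrow of $P$. The *left cut at $v$* partitions $V(H)$ into

$$
\begin{aligned}
A&=\{a: a\prec v\},\\
Y&=\{y:\{y,v\}\text{ is an unoriented nonedge}\},\\
S&=\{s\notin A\cup Y:\ s\in V_L\ \text{ or }\ s\sim a\text{ for some }a\in A\},\\
B&=V(H)\setminus(A\cup Y\cup S).
\end{aligned}
\tag{4}
$$

Let $H_1$ and $H_2$ be $H[A\cup S]$ and $H[S\cup B]$, each with $S$ completed to a clique. Let $P_i$ consist of the arrows of $P$ with both ends in $H_i$. The *children* of the cut are

$$I_1=(H_1,P_1,V_L\setminus Y,S),\qquad I_2=(H_2,P_2,S,V_R\setminus Y). \tag{5}$$

The vertices of $Y$ leave the recursion and receive the entire interval of the current subproblem.

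A *right cut* is the mirror image. It is a left cut of the subproblem obtained by reversing all arrows and exchanging $V_L$ with $V_R$. This operation preserves Definitions 1 and 2, and it reflects solutions.

### 3.3 Choosing the pivot

In a given subproblem, let $d_w$ and $f_w$ be the numbers of oriented and unoriented nonedges at $w$. Fix an integer $T\ge1$ and define

$$
\eta_j=\frac{8\min(j,T)}{j^2},\qquad h(d)=\sum_{j=1}^{d}\eta_j,\qquad \Phi(I)=\sum_w f_w\,h(d_w). \tag{6}
$$

The *charge* of a cut is $\sum_{y\in Y}\min(d_y,T)$. We accept a cut when the decrease in $\Phi$ pays for its charge:

$$
\sum_{y\in Y}\min(d_y,T)\ \le\ \Phi(I)-\Phi(I_1)-\Phi(I_2). \tag{7}
$$

The truncation at $T$ makes the guarantee independent of $p$. Algorithm 1 gives the full procedure.

---

**Algorithm 1:** Rounding a conflict-free set

**Input:** A graph $G$ and a conflict-free set $P$ with $f$ unoriented nonedges.

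**Output:** An ordering of $V$.

1. Set $T=\max(1,200f^2)$ and start from $I_0=(G,P,\emptyset,\emptyset)$.
2. Solve each subproblem as follows.
   - If its set of arrows is empty, give every vertex the interval $[0,1]$.
   - Otherwise, choose a left or right cut satisfying (7), solve both children, and join their solutions as in Lemma 3.
3. Sort the vertices by their right endpoints in the solution of $I_0$.

---

## 4 Approximation Analysis

The first theorem shows that the relaxation loses at most a logarithmic factor. All proofs are in the Appendix.

**Theorem 1.** *Every graph $G$ has a conflict-free set with at most $k(G)$ unoriented nonedges. Conversely, given a conflict-free set with $f\ge1$ unoriented nonedges, Algorithm 1 finds in deterministic polynomial time an ordering with*

$$z(\pi)\le f\,(118+32\ln f).$$

*If $f=0$, it finds an ordering with $z(\pi)=0$.*

Combining this with an approximate solution of the relaxation gives the main result.

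**Theorem 2.** *Let $G$ be any graph on $p$ vertices, and let $k=k(G)\ge1$.*

*(a) A deterministic polynomial-time algorithm finds an ordering with $z(\pi)=O(k\log^3(2k))$.*

*(b) A randomized polynomial-time algorithm finds, with probability at least $3/4$, an ordering with $z(\pi)=O(k\sqrt{\log p}\,\log(2k))$. In particular, its ratio is $O(\log^{3/2}p)$.*

*Neither algorithm needs to know $k$, and both return $z(\pi)=0$ when $k=0$.*

The result carries over to two other storage problems. An *asteroidal triple* is a set of three pairwise nonadjacent vertices, any two of which are joined by a path avoiding the neighborhood of the third. Graphs without such triples include all cocomparability graphs. In particular they include the cobipartite graphs, on which Minimum Fill-In is NP-hard [22].

*Consecutive Ones Augmentation* asks for a column order of a 0/1 matrix that minimizes the number of zeros lying between two ones of the same row.

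**Theorem 3.** *(a) On graphs without asteroidal triples, Theorem 2 also holds with $z(\pi)$ replaced by the number of fill edges of $\pi$, and $k$ replaced by the minimum fill-in.*

*(b) Consecutive Ones Augmentation on $r\times c$ matrices has a randomized polynomial-time $O(\log^{3/2}(r+c))$-approximation.*

## 5 Appendix

We first record the standard correspondence between orderings and models.

**Lemma 1.** *Every ordering $\pi$ yields a model of excess $z(\pi)$. Sorting any model by right endpoints yields an ordering with $z(\pi)$ at most the excess of the model.*

*Proof.* Given $\pi$, assign to $v$ the interval $[\min_{w\sim v}\pi(w),\pi(v)]$. Two such intervals intersect exactly when their vertices form a pair of the envelope.

Conversely, sort a model $[l_v,r_v]$ by right endpoints. If $\pi(w)\le\pi(u)<\pi(v)$ and $w\sim v$, then $l_v\le r_w\le r_u\le r_v$. So the intervals of $u$ and $v$ intersect. $\square$

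### 5.1 Proof of Theorem 1

#### 5.1.1 Background

The next two lemmas show that cuts produce valid subproblems whose solutions can be joined. By symmetry it suffices to treat left cuts.

**Lemma 2.** *The left cut at $v$ has the following properties.*

1. *$v\in B$, $V_L\cap B=\emptyset$, $V_R\cap A=\emptyset$, and no edge joins $A$ to $B$.*
2. *Every $s\in S$ satisfies $s\sim v$.*
3. *If $u\prec s$ with $s\in S$ and $u\notin Y$, then $u\in A$.*
4. *No arrow of $P$ has its tail in $S$ and its head in $A\cup S$.*
5. *Both children are subproblems. Each nonedge of a child is a nonedge of $H$ with the same status, oriented or unoriented, and it occurs in only one child.*

*Proof.* (1) The vertex $v$ lies in neither $A$ nor $Y$ and has no neighbor in $A$. It is a head, so $v\notin V_L$. Hence $v\in B$. Every vertex of $A$ is a tail, so $V_R\cap A=\emptyset$. The other two claims follow from the definition of $S$.

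(2) Suppose $s\not\sim v$. Since $s\notin Y\cup A$, we have $v\prec s$. Then $s\notin V_L$, so $s\sim a$ for some $a\in A$. But $a\prec v\prec s$, which contradicts (3).

(3) Since $s$ is a head, $s\notin V_L$, and so $s\sim a$ for some $a\prec v$. If $u\sim v$, then $(u,s)$ and $(a,v)$ conflict. Hence $\{u,v\}$ is a nonedge, and it is oriented because $u\notin Y$. If $v\prec u$, then $v\prec u\prec s$, while $v\sim s$ by part 2. This contradicts (3). Therefore $u\prec v$.

(4) A head in $S$ is excluded by part 3. If $s\prec a$ with $a\in A$, then $s\prec a\prec v$ and $s\sim v$, again contradicting (3).

(5) By part 4, completing $S$ to a clique affects only unoriented nonedges. Thus $P_i$ is a set of arrows of $H_i$. By part 1, the sets in (5) lie in the appropriate children.

No arrow of $P_1$ has its tail in $S$, by part 4. No arrow of $P_2$ has its head in $S$, by part 3. The conditions on $V_L\setminus Y$ and $V_R\setminus Y$ are inherited.

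Each relation in (2) joins a tail to a head. An edge inside $S$ therefore cannot take part in a conflict in either child, so $P_1$ and $P_2$ remain conflict-free.

Finally, the nonedges of the children keep their status by construction. A pair present in both children lies in $S$ and is an edge of both. $\square$

**Lemma 3.** *Solutions of the children with losses $\ell_1$ and $\ell_2$ can be joined into a solution of $I$ with loss at most $\ell_1+\ell_2+\sum_{y\in Y}d_y$.*

*Proof.* Place the first solution in $[0,1]$ and the second in $[2,3]$. The two intervals of a vertex $s\in S$ contain $1$ and $2$ respectively, so their union with $[1,2]$ is an interval. Assign this interval to $s$, and assign $[0,3]$ to every vertex of $Y$.

By Lemma 2(1), this is a model of $H$ in which the intervals of $V_L$ contain $0$ and those of $V_R$ contain $3$. Rescale it to $[0,1]$.

No interval of $A$ meets an interval of $B$, and no oriented nonedge lies inside $S$. Hence an oriented nonedge with intersecting intervals either has an end in $Y$ or is already counted in $\ell_1$ or $\ell_2$. $\square$

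#### 5.1.2 A global bound on the loss

The key fact is that a cut at a typical successor of $w$ separates $w$ from at least half of its successors. This holds even though $\prec$ need not be transitive.

**Lemma 4.** *Fix a vertex $w$ and let $R=\{v:w\prec v\}$. For $v\in R$, let $m_v$ be the number of vertices of $R$ outside $A\cup S$ in the left cut at $v$. Then*

$$\sum_{v\in R}m_v\ge |R|^2/2.$$

*Proof.* Write $u\lhd v$ if some $a$ satisfies $a\prec v$ and $a\sim u$. We never have $v\lhd v$, because $a\prec v$ implies $a\not\sim v$.

We also never have both $u\lhd v$ and $v\lhd u$. These relations would give arrows $(a,v)$ and $(a',u)$ in $P$ with $a\sim u$ and $a'\sim v$, which conflict. So at most $\binom{|R|}{2}$ ordered pairs in $R\times R$ satisfy $u\lhd v$.

Suppose that $u\in R$ lies in $A\cup S$ for the cut at $v$. If $u\in A$, then $u\lhd v$, with $a=u$. If $u\in S$, then $u\notin V_L$ because $u$ is a head, so $u$ has a neighbor in $A$ and again $u\lhd v$. Therefore $\sum_v m_v\ge|R|^2-\binom{|R|}{2}\ge|R|^2/2$. $\square$

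**Lemma 5.** *Every subproblem with $P\ne\emptyset$ has a cut satisfying (7).*

*Proof.* At least one cut exists. We sum both sides of (7) over all left and right cuts.

A vertex $w$ lies in $Y$ only if it forms an unoriented nonedge with the pivot. Each pivot gives at most two cuts. So the charges sum to at most

$$2\sum_w f_w\min(d_w,T). \tag{8}$$

For a given cut, let $\Delta_w$ be the contribution of $w$ to $\Phi(I)-\Phi(I_1)-\Phi(I_2)$. By Lemma 2(5), the unoriented degrees of $w$ in the children sum to at most $f_w$, and its oriented degree in each child is at most $d_w$. Since $h$ is increasing, $\Delta_w\ge0$ for every cut.

Now let $d_w\ge1$, and suppose that $w$ is the tail of $d^+$ arrows and the head of $d^-$ arrows. Consider the left cut at a vertex $v$ with $w\prec v$. Then $w\in A$, so $w$ occurs only in $I_1$, where its oriented degree is at most $d_w-m_v$. The increments $\eta_j$ are nonincreasing, and hence

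$$\Delta_w\ge f_w\,\eta_{d_w}\,m_v.$$

Apply Lemma 4 to these cuts. Apply its mirror image to the right cuts at the vertices $v\prec w$. This gives

$$
\sum_{\text{cuts}}\Delta_w\ \ge\ f_w\,\eta_{d_w}\,\frac{(d^+)^2+(d^-)^2}{2}\ \ge\ f_w\,\eta_{d_w}\,\frac{d_w^2}{4}\ =\ 2f_w\min(d_w,T).
$$

Vertices with $d_w=0$ contribute nothing to (8). Summing over $w$ shows that the total decrease in potential is at least (8), so some cut satisfies (7). $\square$

We can now complete the proof of Theorem 1.

For the first statement, take a model $[l_v,r_v]$ of excess $k$ and let $P=\{(u,v):r_u<l_v\}$. Exactly $k$ nonedges are unoriented. A conflict between $(u,v)$ and $(u',v')$ would give

$$r_u<l_v\le r_{u'}<l_{v'}\le r_u,$$

which is impossible.

For the second statement, Lemmas 2 and 5 show that Algorithm 1 is well defined. Section 5.5 shows that it terminates in polynomial time. A subproblem without arrows has loss zero. If $f=0$, every set $Y$ is empty, so the final loss and excess are both zero.

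Let $f\ge1$, so that $T=200f^2$. For every $d$,

$$h(d)\le 8\sum_{j\le T}\frac1j+8T\sum_{j>T}\frac1{j^2}\le8(\ln T+2).$$

Sum (7) over the whole recursion. Since $\Phi\ge0$, and $\sum_wf_w=2f$ in $I_0$, the total charge is at most

$$\Phi(I_0)\le16f(\ln T+2)\le f(117+32\ln f)<200f^2=T. \tag{9}$$

A single removed vertex with $d_y\ge T$ would contribute $T$ to the total charge, contradicting (9). So the truncation is never active on a removed vertex, and the total charge equals the sum of $\sum_{y\in Y}d_y$ over all cuts made.

By Lemma 3, the solution of $I_0$ has loss at most $f(117+32\ln f)$. Its excess is at most this loss plus the $f$ unoriented nonedges of $G$. Lemma 1 completes the proof. $\square$

### 5.2 Proof of Theorem 2

It remains to solve the relaxation approximately. The deterministic bound is a region-growing argument in the style of [11, 16]. We include it to make the dependence on $k$ explicit.

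**Lemma 6.** *In deterministic polynomial time one can find a conflict-free set with at most $16k\ln(8k)\log_2(8k)$ unoriented nonedges if $k\ge1$, and with none if $k=0$.*

*Proof.* Write $\bar e$ for the reverse of an arrow $e$. Let $D$ be the digraph whose nodes are the arrows of $G$, with arcs $e\to\overline{e'}$ and $e'\to\bar e$ for each conflicting pair $e,e'$.

For a set $F$ of nonedges, let $D-F$ be obtained by deleting both arrows of each member of $F$. Orienting all nonedges outside $F$ without conflict is a 2-SAT problem with implication graph $D-F$. By [4], it is solvable exactly when no strong component of $D-F$ contains both an arrow and its reverse. In that case a solution can be found in polynomial time. Call a component containing such a pair *bad*.

*The linear program.* Give each nonedge a nonnegative length, and let $x_e=x_{\bar e}$ be the length of the nonedge underlying $e$. Measure a path in $D$ by the total length of its nodes, including both ends. Minimize the total length of the nonedges subject to

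$$\operatorname{dist}(e,\bar e)+\operatorname{dist}(\bar e,e)\ge1\qquad\text{for all }e.$$

Shortest paths provide a separation oracle, so this program can be solved in polynomial time. The indicator of the unoriented nonedges of any conflict-free set is feasible. By Theorem 1, the optimum $\tau$ is therefore at most $k$. The nodes of $D$ have total length $2\tau$. We write $x(Z)$ for the total length of a node set $Z$.

*One rounding step.* Suppose that the current digraph has a bad component $Z$ containing $e$ and $\bar e$. After exchanging them if necessary, every path from $e$ to $\bar e$ has length at least $1/2$. In particular $x(Z)\ge1/2$, and so $\tau\ge1/4$.

For $g\in Z$, let $a(g)$ be the distance from $e$ to $g$ and let $b(g)$ be the distance from $g$ to $\bar e$. Both are measured inside $Z$ and exclude the length of $g$. Then

$$a(g)+x_g+b(g)\ge1/2. \tag{10}$$

For $0\le t\le1/4$, define

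$$
J_t=\{g:a(g)+x_g\le t\},\qquad C_t=\{g:a(g)\le t<a(g)+x_g\},
$$

$$
\operatorname{vol}(t)=\int_0^t|C_s|\,ds=\sum_{g\in Z}\min\{x_g,(t-a(g))_+\}.
$$

Every arc of $Z$ leaving $J_t$ enters $C_t$. Since $e\in J_t\cup C_t$ and $\bar e\notin J_t$, the set $C_t$ is nonempty. Consequently

$$t\le\operatorname{vol}(t),\qquad x(J_t)\le\operatorname{vol}(t)\le x(J_t\cup C_t).$$

The same construction applies backwards from $\bar e$, using $b$. By (10), the two volumes at $t=1/4$ sum to at most $x(Z)$. Use the direction with the smaller volume, so that $\operatorname{vol}(1/4)\le x(Z)/2\le\tau$. Then

$$\int_{1/8}^{1/4}\frac{|C_t|}{\operatorname{vol}(t)}\,dt=\ln\frac{\operatorname{vol}(1/4)}{\operatorname{vol}(1/8)}\le\ln(8\tau).$$

Hence some $t\in[1/8,1/4]$ satisfies $|C_t|\le8\ln(8\tau)\,x(J_t\cup C_t)$. There are only $O(|Z|)$ distinct pairs $(J_t,C_t)$, so we can find one. Delete $C_t$, and bill $8\ln(8\tau)\,x_g$ to each node $g\in J_t\cup C_t$.

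*The total.* Repeat this step until no bad component remains. A billed node is either deleted, or its new strong component lies in $J_t$ and has at most half the length of $Z$. Bad components have length between $1/2$ and $2\tau$, so each node is billed at most $\log_2(8\tau)$ times.

If any step occurs, at most $16\tau\ln(8\tau)\log_2(8\tau)$ nodes are deleted, where $1/4\le\tau\le k$. If $k=0$, no step occurs. Let $F$ consist of the nonedges underlying the deleted nodes. Then $D-F$ has no bad component, and 2-SAT orients every other nonedge. $\square$

For the randomized bound we use the following result.

**Theorem 4** (Agarwal, Charikar, Makarychev and Makarychev [1]). *Given a 2-CNF formula on $N$ variables, a randomized polynomial-time algorithm finds, with probability at least $3/4$, an assignment whose number of unsatisfied clauses is within a factor $O(\sqrt{\log N})$ of the minimum.*

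**Lemma 7.** *A randomized polynomial-time algorithm finds a conflict-free set that, with probability at least $3/4$, has $O(k\sqrt{\log p})$ unoriented nonedges.*

*Proof.* Introduce a variable $\xi_e$ for each arrow, and a clause $\xi_e\vee\xi_{\bar e}$ for each nonedge. For each conflicting pair $e,e'$, introduce $p^2$ fresh variables $y_i$ with the clauses $\neg\xi_e\vee y_i$ and $\neg y_i\vee\neg\xi_{e'}$. The formula has $O(p^6)$ variables. By Theorem 1, some assignment violates at most $k$ clauses.

Apply Theorem 4, and suppose that the resulting assignment violates $q$ clauses. If $q<p^2$, its true arrows are conflict-free and leave at most $q$ nonedges unoriented. Otherwise return the empty set, which leaves fewer than $p^2\le q$ nonedges unoriented. $\square$

Part (a) of Theorem 2 follows from Lemma 6 and Theorem 1.

For part (b), compute the sets of Lemmas 6 and 7, and keep the one with fewer unoriented nonedges. Let $f$ be their number. Lemma 7 gives $f=O(k\sqrt{\log p})$. If $f\ge1$, Lemma 6 gives $1+\ln f=O(\log(2k))$. Theorem 1 then yields the stated bound. $\square$

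### 5.3 Proof of Theorem 3

(a) Möhring [17] proved that every inclusion-minimal chordal completion of a graph without asteroidal triples is an interval graph. Interval graphs are chordal, so the minimum fill-in of such a graph equals $k(G)$. The fill of any ordering lies in its envelope and therefore has size at most $z(\pi)$. The claim follows from Theorem 2.

(b) Let $k'$ be the optimum for the given matrix. The case $k'=0$ is solved exactly in polynomial time by [7], so assume $k'\ge1$.

Put $W=(r+c)^2$. Build a graph $G$ with one vertex for each row and a clique of $W$ vertices for each column. Join a row vertex to the whole clique of each column in which that row has a one.

Place the column cliques at distinct points, in an optimal order. Let each row span from its first one to its last one, and place empty rows at separate points. This model shows that $k(G)\le Wk'+r^2\le2Wk'$. Theorem 2(b) and Lemma 1 give a model of excess $q\le2\alpha Wk'$, where $\alpha=O(\log^{3/2}(r+c))$.

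Choose one representative from each column clique, independently and uniformly. Let $N_1$ count the intersecting nonedges between rows and representatives. Let $N_2$ count the intersecting pairs of representatives. Then $\mathbb E[N_1+WN_2]\le q/W$, and the method of conditional expectations finds a choice with

$$N_1+WN_2\le2\alpha k'.$$

If $N_2\ge1$, then $2\alpha k'\ge W\ge rc$, and any column order meets the bound. Otherwise the representatives have disjoint intervals, and we order the columns accordingly. When a zero lies between two ones of a row, the interval of that row contains the interval of the zero's column. Every such zero is counted in $N_1$, so there are at most $2\alpha k'$ of them. $\square$

### 5.4 Remaining Difficulties

Theorem 2 compares with the best envelope, which can be much larger than the best general sparse factor. For an example, take the seven-vertex tree with three legs of length two, and replace each vertex by a clique of size $s$. The resulting graph is chordal, so its minimum fill-in is zero.

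Every choice of one vertex per clique induces the original tree, which is not an interval graph. Each such choice must therefore contain an added edge, and a given added edge lies in a $1/s^2$ fraction of the choices. Hence $k\ge s^2=p^2/49$. The argument for Theorem 3(a) thus does not extend to all graphs.

We also do not know whether the logarithm in Theorem 1 is necessary. A polynomial-time rounding with constant loss would improve Theorem 2(b) to the ratio $O(\sqrt{\log p})$.

### 5.5 Time Analysis

Each arrow of a subproblem passes to at most one child. In a left cut at $v$, the arrows from $A$ to $v$ pass to neither child, and there is at least one of them. The same holds for right cuts. So Algorithm 1 makes at most $\binom p2$ cuts.

For each cut it examines at most $2p$ candidates, and it evaluates (7) for a candidate with $O(p^2)$ operations. The total is $O(p^5)$ arithmetic operations on rationals of polynomial length.

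The relaxation has $O(p^2)$ arrows and $O(p^4)$ conflicts, so Lemmas 6 and 7 also run in polynomial time. These bounds establish polynomial complexity only, and we make no claim of practical speed.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.

[2] A. Agrawal, P. Klein and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*, Springer, 1993.

[3] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[4] B. Aspvall, M. Plass and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inform. Process. Lett.*, 1979.

[5] I. Bliznets, F. Fomin, M. Pilipczuk and M. Pilipczuk. Subexponential parameterized algorithm for Interval Completion. *SODA*, 2016.

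[6] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[7] K. Booth and G. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *J. Comput. System Sci.*, 1976.

[8] Y. Cao and R. B. Sandeep. Minimum fill-in: inapproximability and almost tight lower bounds. arXiv:1606.08141, 2016.

[9] M. Charikar, M. Hajiaghayi, H. Karloff and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 2010.

[10] O. Cogis. On the Ferrers dimension of a digraph. *Discrete Math.*, 1982.

[11] N. Garg, V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.

[12] A. George and J. Liu. *Computer Solution of Large Sparse Positive Definite Systems*. Prentice-Hall, 1981.

[13] A. Ghouila-Houri. Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre. *C. R. Acad. Sci. Paris*, 1962.

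[14] P. Gilmore and A. Hoffman. A characterization of comparability graphs and of interval graphs. *Canad. J. Math.*, 1964.

[15] C.-J. Hsieh, M. Sustik, I. Dhillon, P. Ravikumar and R. Poldrack. BIG & QUIC: sparse inverse covariance estimation for a million variables. *NIPS*, 2013.

[16] P. Klein, S. Plotkin, S. Rao and É. Tardos. Approximation algorithms for Steiner and directed multicuts. *J. Algorithms*, 1997.

[17] R. Möhring. Triangulating graphs without asteroidal triples. *Discrete Appl. Math.*, 1996.

[18] A. Natanzon, R. Shamir and R. Sharan. A polynomial approximation algorithm for the minimum fill-in problem. *SIAM J. Comput.*, 2000.

[19] R. Ravi, A. Agrawal and P. Klein. Ordering problems approximated: single-processor scheduling and interval graph completion. *ICALP*, 1991.

[20] Y. Villanger, P. Heggernes, C. Paul and J. A. Telle. Interval completion is fixed parameter tractable. *SIAM J. Comput.*, 2009.

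[21] Y. Wu, P. Austrin, T. Pitassi and D. Liu. Inapproximability of treewidth and related problems. *J. Artif. Intell. Res.*, 2014.

[22] M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM J. Algebraic Discrete Methods*, 1981.

[23] A. van Zuylen and D. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 2009.
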